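\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Ps}{\mathbb{P}_n^{\ast}}
\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\as}{\widehat{\alpha}^{\ast}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Critical sample sizes for dual divergence estimates]
{Critical sample sizes for dual $\phi$-divergence estimates and their
general bootstrap under a distant escort}
\author{Claude}
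\date{Autonomous unpublished manuscript}

\begin{abstract}
Dual $\phi$-divergence estimates and their exchangeably weighted
bootstrap are studied when the escort distribution is far from the true
one. Take a regular one-parameter exponential family, a fixed escort, and
observations that are sums of $k\to\infty$ terms. A power divergence of
index $\gamma\neq0$ then has two critical sample sizes on the exponential
scale: $e^{kK(\gamma)}$ for the existence of a consistent root, and
$e^{kK(2\gamma)}$ for the validity of the bootstrap. Here $K$ is an
explicit Kullback--Leibler divergence, assumed finite at $\gamma$. Between
the two sizes, all weights of the standard class fail. For a normal mean
in dimension $d=o(n)$, a nonrandom escort at distance $\Delta$ and
$0<\gamma<2$, the estimate is consistent if and only if
$(\gamma\Delta-\sqrt{2\log(n/d)})_+=o(\log^{1/4}(n/d))$, and its error
beyond this boundary is identified. Finally, a divergence with bounded
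criterion is constructed for which, in the one-parameter setting, the
estimate is efficient and the bootstrap is valid however fast $k$ grows.
\end{abstract}
\maketitle

\section{Introduction}

\noindent The dual form of a $\phi$-divergence gives estimates that need
no smoothing or grouping and that include the maximum likelihood estimate
(MLE) [see \citet{Keziou2003}, \citet{LV2006} and \citet{BK2009}]. Apart
from the MLE, they depend on an instrumental value $\theta$ of the
parameter, called the escort. \citet{BC2011} proved, under empirical
process conditions, that their exchangeably weighted bootstrap is
consistent and gives confidence intervals of correct asymptotic level. The
model and the escort are held fixed in these theorems, so the distance
between the escort distribution $\PP_\theta$ and the true distribution
$\PP_{\theta_0}$ plays no part.

That distance is large whenever a single observation is informative, for
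instance when it is a large count or has many coordinates. We ask how far
the results of Bouzebda and Cherfi extend in this direction. Our findings
are the following.
\begin{itemize}
\item In one-parameter exponential families with a fixed escort and growing
information per observation, the power divergences other than that of the
MLE need exponentially many observations. Their bootstrap needs
exponentially more, whatever standard weights are used. Theorem
\ref{th:phases} gives both exponents. For a normal mean, the second
critical size is the fourth power of the first.
\item For a normal mean in any dimension $d=o(n)$, any nonrandom escort and
index $0<\gamma<2$, Theorem \ref{th:dim} locates the global maximizer of
the criterion, which need not be concave. This gives a necessary and
sufficient condition for consistency. The theorem also covers $\gamma=2$
for a restricted range of escorts, and it has no extension to $\gamma<0$ or
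$\gamma>2$.
\item In the one-parameter setting, an exponential lower bound holds
whenever $x^2\phi''(x)$ vanishes like a power at zero (Proposition
\ref{pr:general}). Yet the divergence with
$x^2\phi''(x)=1/(1+\log^2x)$, whose criterion is bounded, escapes it
entirely and is asymptotically efficient (Theorem \ref{th:arctan}).
\end{itemize}

Earlier work on the escort concerns mainly robustness; we refer to
\citet{TB2011}, \citet{Cherfi2011} and \citet{AlM2018}. For the related
method of noise-contrastive estimation, \citet{LPSR2023} and
\citet{CHR2023} showed that the asymptotic variance can be exponentially
large in the dimension, or in the distance to the reference distribution.
These results let $n\to\infty$ first. In our problem the asymptotic
variance gives neither critical size (see \S\ref{ex:normal}). For the
estimation of a normalizing constant, finite-sample results are given by
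\citet{BS2026} and \citet{Mic2026}.

The probabilistic mechanism behind Theorem \ref{th:phases} is known. Sums
of random exponentials, as in the random energy model of
\citet{Derrida1981}, have one critical point for the law of large numbers
and another for the central limit theorem [\citet{BKL2002},
\citet{BBM2005}, \citet{CM2005}, \citet{Kab2012}]. The first is the sample
size required in importance sampling, see \citet{CD2018}. The link between
asymptotic normality and the validity of the bootstrap of a mean goes back
to \citet{Athreya1987} and \citet{Mammen1992}. To this Theorem
\ref{th:phases} adds the analysis of the nonlinear estimate and a lower
bound for the whole class of weights, lattice models included. Theorem
\ref{th:dim} needs more, since the random energy must be controlled in all
directions at once. This is why $n/d$ takes the place of $n$, as it does in
the negative perceptron studied by \citet{MZZ2024}.

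The plan of the paper is as follows. Section \ref{sec:dual} recalls the
estimates. The results are stated in Section \ref{sec:main} and illustrated
in Section \ref{sec:ex}. All proofs are collected in the Appendix.

\section{Estimates based on dual divergences}\label{sec:dual}

\noindent Let $X_1,\ldots,X_n$ be i.i.d.\ from $\PP_{\theta_0}$, in a model
$\{\PP_\alpha:\alpha\in\Theta\}$ with positive densities $p_\alpha$. Let
$\phi$ be of class $\mathcal C^2$ on $(0,\infty)$, with $\phi''>0$ and
$\phi(1)=\phi'(1)=0$, and put $\phi^\#(x):=x\phi'(x)-\phi(x)$. The dual
criterion with escort $\theta$ is
\[
h(\theta,\alpha,x):=\int\phi'\Big(\frac{p_\theta}{p_\alpha}\Big)\dd\PP_\theta
-\phi^\#\Big(\frac{p_\theta(x)}{p_\alpha(x)}\Big).
\]
Given weights $W_{n1},\ldots,W_{nn}$, write
$\Pn f:=n^{-1}\sum_if(X_i)$ and $\Ps f:=n^{-1}\sum_iW_{ni}f(X_i)$. The dual
estimate $\ah$ maximizes $\Pn h(\theta,\alpha)$ in $\alpha$, and its
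bootstrap version $\as$ maximizes $\Ps h(\theta,\alpha)$. The estimating
equation of $\as$ is
\begin{equation}\label{eq:ee}
(\Ps-\PP_\alpha)\Big[\omega\Big(\log\frac{p_\theta}{p_\alpha}\Big)
\frac{\partial}{\partial\alpha}\log p_\alpha\Big]=0,
\qquad \omega(z):=e^{2z}\phi''(e^z),
\end{equation}
and that of $\ah$ is the case $W_{ni}\equiv1$.

The power divergence of index $\gamma$ has $\omega(z)=e^{\gamma z}$. The
values $\gamma=-1,\frac12,1,2$ give the modified $\chi^2$, Hellinger,
Kullback--Leibler and $\chi^2$ divergences, and $\gamma=0$ gives the MLE.
Up to an additive constant, for $\gamma\neq0,1$,
\begin{equation}\label{eq:power}
h(\theta,\alpha,x)=\frac1{\gamma-1}
\int\Big(\frac{p_\theta}{p_\alpha}\Big)^{\gamma-1}\dd\PP_\theta
-\frac1\gamma\Big(\frac{p_\theta(x)}{p_\alpha(x)}\Big)^{\gamma}.
\end{equation}
For $\gamma=1$ the first term is $\int\log(p_\theta/p_\alpha)\,\dd\PP_\theta$.

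\section{Asymptotic results}\label{sec:main}

\noindent The weights are independent of the data and satisfy the following
conditions throughout.
\begin{enumerate}
\item[W.1] {\it They are exchangeable and nonnegative, with sum $n$.}
\item[W.2] {\it The sequence $W_{n1}^2$ is uniformly integrable.}
\item[W.3] {\it $n^{-1}\sum_i(W_{ni}-1)^2\to c^2$ in probability, where $c>0$.}
\end{enumerate}
This class contains the one of \citet{PW1993} used by \citet{BC2011}.
Indeed, their two tail conditions imply W.2, because
\[
\EE[W^2;W>t]\le\eta+2\sqrt\eta\int_0^\infty\!\sqrt{\Pr(W>s)}\,\dd s,
\qquad\eta:=\sup_{s\ge t}s^2\Pr(W>s).
\]
In particular it contains Efron's bootstrap and the Bayesian bootstrap. The
symbols $\Pr$, $o_P$ and $O_P$ refer to the joint law of data and weights,
and ``w.h.p.'' means with probability tending to one. Put
\[
F_n(x):=\Pr(\ah-\theta_0\le x),\qquad
F_n^\ast(x):=\Pr\big((\as-\ah)/c\le x\mid X_1,\ldots,X_n\big).
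\]
We call the bootstrap \emph{valid} if $\|F_n^\ast-F_n\|_\infty=o_P(1)$. If
$q_1\le q_2$ are quantiles of $F_n^\ast$ of two fixed orders in $(0,1)$,
the \emph{percentile} and \emph{hybrid} intervals are $[\ah+q_1,\ah+q_2]$
and $[\ah-q_2,\ah-q_1]$.

Our first setting is the following.
\begin{enumerate}
\item[(A.1)] $\nu$ is a nondegenerate probability measure on $\RR$,
$\Lambda(\alpha):=\log\int e^{\alpha x}\nu(\dd x)$, and
$\Theta:=\{\Lambda<\infty\}$ is open. The model is
\[
p_\alpha(x)=\exp\{\alpha x-k\Lambda(\alpha)\}
\]
with respect to the convolution power $\nu^{\ast k}$, where
$k=k_n\to\infty$. The points $\theta\neq\theta_0$ of $\Theta$ are fixed.
\item[(A.2)] $k^{-1}\log n\to L\in(0,\infty)$.
\end{enumerate}
For real $s$ put $\theta_s:=\theta_0+s(\theta-\theta_0)$ and
\[
K(s):=(\theta_s-\theta_0)\Lambda'(\theta_s)-\Lambda(\theta_s)+\Lambda(\theta_0),
\]
with $K(s):=\infty$ if $\theta_s\notin\Theta$. Thus $kK(s)$ is the
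Kullback--Leibler divergence of $\PP_{\theta_s}$ from $\PP_{\theta_0}$.

\begin{theorem}\label{th:phases}
Assume {\rm(A.1)} and {\rm(A.2)}. Consider the power divergence of index
$\gamma\ne0$, with $\theta_\gamma\in\Theta$.
\begin{enumerate}
\item[(i)] If $L<K(\gamma)$, there is $\epsilon>0$ such that w.h.p.\ neither
estimating equation has a root within $\epsilon$ of $\theta_0$.
\item[(ii)] If $L>K(\gamma)$, then w.h.p.\ each equation has exactly one
root within $k^{-2}$ of $\theta_0$. Take these roots as $\ah$ and $\as$.
Both equal $\theta_0+O_P(n^{-\epsilon})$ for some $\epsilon>0$. If
$0<\gamma\le1$, they are w.h.p.\ the unique global maximizers.
\item[(iii)] If $K(\gamma)<L<K(2\gamma)$, the bootstrap is not valid. In
fact there is $\epsilon>0$ such that, for all nonrandom distribution
functions $G_n$,
\[
\liminf_{n\to\infty}\Pr\big(\|F_n^\ast-G_n\|_\infty\ge\epsilon\big)\ge\epsilon.
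\]
Moreover, given $\eta>0$, if $L$ is close enough to $K(\gamma)$, the
percentile and hybrid intervals have coverage at most $\eta$ for all large
$n$.
\item[(iv)] If $L\ge K(2\gamma)$, the bootstrap is valid, and
$(\ah-\theta_0)/\tau_n\to N(0,1)$ in law for suitable constants $\tau_n$.
\end{enumerate}
\end{theorem}

\noindent Theorem \ref{th:phases} is proved in \S\ref{pf:phases}.

\subsection{On the distance of the escort in growing dimension}

Theorem \ref{th:phases} leaves out the boundary $L=K(\gamma)$ and does not
say where an inconsistent estimate goes. For the normal location model we
answer both questions, in every dimension in which the sample mean is
consistent.
\begin{enumerate}
\item[(A.3)] $\PP_\alpha=N(\alpha,I_d)$ and $\Theta=\RR^d$, where $d=d_n$
and $n/d\to\infty$. The points $\theta_0$ and $\theta$ are nonrandom and may
depend on $n$.
\end{enumerate}
Write $\theta-\theta_0=\Delta\be$ with $\Delta\ge0$ and $\|\be\|=1$, and set
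\[
\beta:=\gamma\Delta,\qquad b:=\sqrt{2\log(n/d)}.
\]
Let $m:=0$ if $\beta\le b$. Otherwise let $m$ be the positive solution of
\begin{equation}\label{eq:m}
(\beta-b+\gamma m)^2=2m(\beta+\gamma m).
\end{equation}
It exists and is unique if $0<\gamma<2$, and also if $\gamma=2$ and
$\beta<2b$.

\begin{theorem}\label{th:dim}
Assume {\rm(A.3)} and consider the power divergence of index
$0<\gamma\le2$. If $\gamma=2$, assume also that $\limsup\beta/b<2$. Then
global maximizers $\ah$ and $\as$ exist w.h.p., and every choice of them
satisfies
\[
\|\ah-\theta_0+m\be\|+\|\as-\theta_0+m\be\|=o_P(1+m).
\]
\end{theorem}

\begin{corollary}\label{co:dim}
Under the conditions of Theorem \ref{th:dim}, each of $\|\ah-\theta_0\|$
and $\|\as-\theta_0\|$ tends to zero in probability if and only if
\begin{equation}\label{eq:window}
\Big(\gamma\Delta-\sqrt{2\log(n/d)}\Big)_+=o\big(\log^{1/4}(n/d)\big).
\end{equation}
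If $\liminf m>0$, the percentile and hybrid intervals for
$\be^\top\theta_0$ have coverage tending to zero. If $\gamma<2$ and
$\Delta/b\to\infty$, then
\[
\Big\|\ah-\theta_0+\frac{\gamma}{2-\gamma}(\theta-\theta_0)\Big\|=o_P(\Delta).
\]
\end{corollary}

\noindent Thus a remote escort repels the estimate. The Hellinger estimate,
for example, lands on the opposite side of $\theta_0$, at one third of the
distance of the escort. The next result shows that the range of $\gamma$
cannot be enlarged, except by the MLE.

\begin{proposition}\label{pr:range}
Assume {\rm(A.3)}. If $\gamma>2$, then
$\sup_\alpha\Pn h(\theta,\alpha)=\infty$ for every sample. If $\gamma<0$,
$\theta=\theta_0$ and $d\ge(2+4/|\gamma|)\log n$, there is $\epsilon>0$
such that w.h.p.\ every global maximizer satisfies
$\|\ah-\theta_0\|\ge\epsilon\sqrt d$.
\end{proposition}

\noindent These three statements are proved in \S\ref{pf:dim} and
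\S\ref{pf:co}.

\subsection{On the choice of the divergence}

We return to (A.1). Define $s^\ast\in(0,1)$ by
$(\theta-\theta_0)\Lambda'(\theta_{s^\ast})=\Lambda(\theta)-\Lambda(\theta_0)$,
so that $kK(s^\ast)$ is the Chernoff information between $\PP_\theta$ and
$\PP_{\theta_0}$.

\begin{proposition}\label{pr:general}
Assume {\rm(A.1)} and {\rm(A.2)}. Suppose that
$z^{-1}\log\omega(z)\to\gamma\in(0,\infty)$ as $z\to-\infty$. If
$L<K(\min(\gamma,s^\ast))$, the conclusion of Theorem
\ref{th:phases}{\rm(i)} holds.
\end{proposition}

\noindent This covers the Jensen--Shannon divergence ($\gamma=1$) and the
Le Cam divergence ($\gamma=2$). One might conclude that exponential sample
sizes are the price of a bounded criterion. The following example shows
that they are not.

\begin{theorem}\label{th:arctan}
Assume {\rm(A.1)}, with no relation between $k$ and $n$, and let
\[
\phi''(x)=\frac1{x^2(1+\log^2x)},\qquad\text{so that}\qquad
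\phi^\#(x)=\arctan(\log x).
\]
Then $|h|$ is bounded by an absolute constant, and for each $k$ the function
$\partial h(\theta,\theta_0,x)/\partial\alpha$ is bounded in $x$. Global
maximizers $\ah$ and $\as$ exist w.h.p., the bootstrap is valid, and
\[
\sqrt{nk\Lambda''(\theta_0)}\,(\ah-\theta_0)\longrightarrow N(0,1)
\quad\text{in law}.
\]
\end{theorem}

\noindent Since $nk\Lambda''(\theta_0)$ is the Fisher information of the
sample, this estimate is asymptotically efficient. The proofs are in
\S\ref{pf:general} and \S\ref{pf:arctan}.

\begin{remark}
The escort is nonrandom in all our results. They do not cover an escort
computed from the same sample, such as the MLE used in the simulations of
\citet{BC2011}. The bound on the influence function given by Theorem
\ref{th:arctan} depends on $k$. We have not determined the threshold for
bootstrap validity in growing dimension.
\end{remark}

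\section{Examples}\label{sec:ex}

\subsection{Example of the normal model}\label{ex:normal}
If $\nu=N(0,1)$, rescaling by $\sqrt k$ turns (A.1) into the unit variance
location model, with the escort at distance
$\Delta=\sqrt k|\theta-\theta_0|$. Here $kK(s)=s^2\Delta^2/2$. With
$\beta=|\gamma|\Delta$, the critical sizes are $e^{\beta^2/2}$ and
$e^{2\beta^2}$. For comparison, the asymptotic variance at fixed $\Delta$ is
\[
\Sigma=\frac{(1+4\beta^2)e^{\beta^2}-\beta^2}{(1+\beta^2)^2}.
\]
Hence $\Sigma/n\to0$ is not necessary for consistency, and it is not
sufficient for the validity of the bootstrap.

\subsection{Example of the gamma model}
Let the shape be $k$, the true rate $t_0$ and the escort rate $t$. With
$t_s=t_0+s(t-t_0)$,
\[
K(s)=\log(t_s/t_0)+t_0/t_s-1\quad\text{if }t_s>0.
\]
For $\gamma=1$ and $t\le t_0/2$ we have $K(\gamma)<\infty=K(2\gamma)$. The
bootstrap then fails for every finite $L>K(1)$, although the estimate is
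consistent.

\subsection{Example of the Poisson model}
Let the true mean be $kt_0$ and the escort mean $kt$. With
$t_s=t_0^{1-s}t^s$, we have $K(s)=t_s\log(t_s/t_0)-t_s+t_0$. The Hellinger
bootstrap is valid at $L=K(1)=t\log(t/t_0)-t+t_0$ and above, whereas
$L>K(1/2)$ suffices for consistency.

\section{Appendix}

\noindent We write $W_i=W_{ni}$, and $C$ is a positive constant that may
change from line to line. Inequalities are meant for large $n$. Every
argument that does not use $c>0$ applies also to $W_i\equiv1$, and hence to
$\ah$.

\subsection{Two facts on the weights}

By W.2 and W.3, $\EE(W_1-1)^2\to c^2$. Together with W.1 and W.2, this gives
$\pi_0>0$ such that, for all real $t_i$,
\begin{equation}\label{eq:weights}
\EE\Big(\sum_it_i(W_i-1)\Big)^2\le2c^2\sum_it_i^2,\qquad
\Pr(|W_1-1|>c/2)\ge\pi_0.
\end{equation}

\begin{lemma}\label{le:clt}
Write $\PP=\PP_{\theta_0}$, and let $g=g'+g''$ depend on $n$. Suppose that
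$n\PP g'^2\sim B_n^2$, $n(\PP g')^2=o(B_n^2)$ and $n\PP|g''|=o(B_n)$, and
that $n\PP[g'^2;|g'|>\epsilon B_n]=o(B_n^2)$ for all $\epsilon>0$. Then
$n(\Pn-\PP)g/B_n\to N(0,1)$ in law. The conditional law of
$n(\Ps-\Pn)g/(cB_n)$ given the data has the same limit, in probability.
\end{lemma}

\begin{proof}
The sum $\sum_i|g''(X_i)|$ is $o_P(B_n)$. Lindeberg's condition gives the
first claim. It also shows that $t_i=(g(X_i)-\Pn g)/B_n$ satisfy
$\sum t_i^2\to1$ and $\max|t_i|\to0$ in probability. For nonrandom arrays
with these two properties and $\sum t_i=0$, Lemma 4.6 of \citet{PW1993}
gives $\sum t_iW_i\to N(0,c^2)$. Apply it along almost surely convergent
subsequences.
\end{proof}

\subsection{Proof of Theorem \ref{th:phases}}\label{pf:phases}

After tilting, translating and possibly reflecting $\nu$, we may assume that
\[
\theta_0=0,\qquad\Lambda(0)=\Lambda'(0)=0,\qquad\beta:=\gamma\theta>0.
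\]
Put $\PP=\PP_0$, $Y=X/k$, $\mu=\Lambda'(\beta)>0$ and
$J(u)=u\Lambda'(u)-\Lambda(u)$. The function $J$ increases strictly for
$u>0$, and $K(s)=J(s\theta)$. Under $\PP_\alpha$ the variable $Y$ has mean
$\Lambda'(\alpha)$, variance $\Lambda''(\alpha)/k$, and moments bounded in
$k$.

Let $w_\alpha=p_{\beta+(1-\gamma)\alpha}/p_\alpha$, which is proportional
to $(p_\theta/p_\alpha)^\gamma$. Near zero, the derivative of
$\Ps h(\theta,\alpha)$ is a positive multiple of
\begin{equation}\label{eq:U}
U(\alpha):=\Ps[w_\alpha(Y-\Lambda'(\alpha))]
-\{\Lambda'(\beta+(1-\gamma)\alpha)-\Lambda'(\alpha)\}.
\end{equation}
Write $w=w_0=e^{\beta X-k\Lambda(\beta)}$, $g=wY$ and $g_i=g(X_i)$, so that
$\PP g=\mu$ and $U(0)=\Ps g-\mu$.

By (A.2) and Chernoff's bound there is $R$ with $\max_i|Y_i|\le R$ w.h.p.
On this event, for $\alpha$ near zero, the first two derivatives of
$\alpha\mapsto\log w_\alpha(X_i)$ are $O(k)$. In particular
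$w_\alpha(X_i)\le w(X_i)e^{Ck|\alpha|}$. Finally, for $p\beta\in\Theta$,
\begin{equation}\label{eq:mom}
n^{1-p}\,\PP[w^pf]=e^{k\{\Lambda(p\beta)-p\Lambda(\beta)-(p-1)L+o(1)\}}\,
\PP_{p\beta}f .
\end{equation}
The function $\Lambda(p\beta)-p\Lambda(\beta)-(p-1)L$ vanishes at $p=1$,
where its derivative is $J(\beta)-L$.

\smallskip\noindent\emph{Part} (i). For $p$ slightly smaller than $1$,
subadditivity and \eqref{eq:mom} show that
$\EE(\Ps w)^p\le n^{1-p}\PP w^p$ is exponentially small in $k$. Hence, for
small $\epsilon$, the first term of \eqref{eq:U} is $o_P(1)$ uniformly in
$|\alpha|\le\epsilon$. The term in braces is at least $\mu/2$ there, so
w.h.p.\ $U$ has no zero in this interval.

\smallskip\noindent\emph{Part} (ii). For independent centered $V_i$ and
$1\le p\le2$, one has $\EE|\sum V_i|^p\le2\sum\EE|V_i|^p$
[\citet{vBE1965}]. Apply this given the weights, with $p$ slightly larger
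than $1$. By \eqref{eq:mom}, for some $\epsilon>0$,
\begin{equation}\label{eq:lln}
\Ps[wY^j]=\PP_\beta Y^j+O_P(n^{-\epsilon}),\qquad j=0,1,2.
\end{equation}
Consequently
\[
U'(0)=-k\,\Ps[wY(\gamma Y+(1-\gamma)\mu)]+O_P(1)=-k\mu^2+O_P(1).
\]
On $|\alpha|\le k^{-2}$ we have $|U''|\le Ck^2(1+\Ps w)$ w.h.p., so
$U'=-k\mu^2+O_P(1)$ uniformly there. As $U(0)=O_P(n^{-\epsilon})$, there is
w.h.p.\ exactly one root in this interval, and
\begin{equation}\label{eq:lin}
k\mu^2\as=(1+o_P(1))(\Ps g-\mu),\qquad
k\mu^2\ah=(1+o_P(1))(\Pn g-\mu).
\end{equation}

Now let $0<\gamma\le1$. Put $\widetilde Y=\sqrt{k/\Lambda''(\beta)}\,(Y-\mu)$
and write $\log(p_\alpha/p_0)=t_1+t_2\widetilde Y$, where
$t_2=\alpha\sqrt{k\Lambda''(\beta)}$. By \eqref{eq:power} and $e^x\ge1+x$,
the difference $\Ps h(\theta,0)-\Ps h(\theta,\alpha)$ is at least
$\PP(p_\theta/p_0)^\gamma$ times
\[
\Psi(t):=t_1+\gamma^{-1}\Ps\big[w\big(e^{-\gamma(t_1+t_2\widetilde Y)}-1\big)\big].
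\]
The function $\Psi$ is convex on $\RR^2$, and $\Psi(0)=0$. By
\eqref{eq:lln}, its gradient at zero is $O_P(\sqrt k\,n^{-\epsilon})$ and
its Hessian there is $\gamma I_2+o_P(1)$. On $\|t\|\le k^{-2}$ all the
exponents are $O(k^{-3/2})$ w.h.p., so the Hessian is at least
$\gamma I_2/2$. Thus w.h.p.\ $\Psi>0$ on the circle $\|t\|=k^{-2}$, and by
convexity outside it. Every $\alpha$ with $|\alpha|\ge k^{-2}$ is therefore
worse than $\alpha=0$, and the root is the unique global maximizer.

\smallskip\noindent\emph{The largest observations.} Suppose that
$K(\gamma)<L\le K(2\gamma)$. There is $u\in(\beta,2\beta]\cap\Theta$ with
$J(u)=L$. This is clear if $2\beta\in\Theta$. Otherwise $\Lambda$ and
$\Lambda'$ tend to infinity at the finite right end of the open interval
$\Theta$, and so does $J(u)\ge\beta\Lambda'(u)-\Lambda(\beta)$.

Define $u_n\to u$ by $kJ(u_n)=\log(n/\sqrt k)$, and put
\[
\zeta=X-k\Lambda'(u_n),\qquad
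a_n=e^{k\{\beta\Lambda'(u_n)-\Lambda(\beta)\}}.
\]
Then $g/a_n=e^{\beta\zeta}(\Lambda'(u_n)+\zeta/k)$ and
$n\PP f(\zeta)=\sqrt k\,\PP_{u_n}[f(\zeta)e^{-u_n\zeta}]$. Under
$\PP_{u_n}$, the Berry--Esseen theorem approximates the probability that
$\zeta$ lies in an interval by the $N(0,k\Lambda''(u_n))$ probability, with
error at most $C/\sqrt k$. Hence, for a large enough constant $h_0$,
\begin{equation}\label{eq:block}
C^{-1}e^{-u_njh_0}\le n\PP\big(jh_0<\zeta\le(j+1)h_0\big)\le Ce^{-u_njh_0}.
\end{equation}
The upper bound holds for all integers $j$. The lower bound holds for each
fixed $j$ and large $n$. The constants are uniform for $u_n$ in a compact
subset of $\Theta$. Put $g'=g\mathbf 1\{\zeta\le0\}$ and $g''=g-g'\ge0$.
Summing \eqref{eq:block} over $j$ gives
\begin{equation}\label{eq:trunc}
n\PP g''=O(a_n),\qquad\text{and}\qquad
n\PP g'^2=O(a_n^2)\quad\text{if }u<2\beta.
\end{equation}

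\smallskip\noindent\emph{Part} (iii). Here $u<2\beta$. By \eqref{eq:trunc},
$\sum(g_i-\mu)=O_P(a_n)$ and $\sum g_i^2=O_P(a_n^2)$. From
\eqref{eq:weights} and \eqref{eq:lin},
\begin{equation}\label{eq:T}
nk\mu^2(\as-\ah)/a_n=T_n+o_P(1),\qquad T_n:=\sum_i(W_i-1)g_i/a_n.
\end{equation}
Choose $M_0$ so that $E_0=\{\sum g_i^2\le M_0^2a_n^2\}$ has probability at
least $1/2$. Choose $x>0$ with $2c^2M_0^2/x^2\le\pi_0/4$, and then
$M_1>\max(M_0,8x/c)$. Let
\[
E_1=\bigcup_i\Big\{g_i>M_1a_n,\ \sum_{j\ne i}g_j^2\le M_0^2a_n^2\Big\}.
\]
The union is disjoint, so $\Pr(E_1)\ge\frac n2\PP(g>M_1a_n)$. By
\eqref{eq:block} this is bounded away from zero.

We now use \eqref{eq:weights} conditionally on the data. On $E_0$, the
probability that $|T_n|>x$ is at most $\pi_0/4$. On $E_1$, the distinguished
term of $T_n$ exceeds $4x$ in absolute value with probability at least
$\pi_0$, and the sum of the others exceeds $x$ in absolute value with
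probability at most $\pi_0/4$. So there $|T_n|>3x$ with probability at
least $3\pi_0/4$.

Consider the conditional probability that the left side of \eqref{eq:T}
exceeds $2x$ in absolute value. Outside an event of vanishing probability,
it is at most $\pi_0/3$ on $E_0$ and at least $2\pi_0/3$ on $E_1$. Hence
any nonrandom $G_n$ is at distance at least $\pi_0/12$ from $F_n^\ast$ on
one of these two events, up to the same exception.

For the coverage, fix $u_1\in(\beta,2\beta)\cap\Theta$ and let
$u\in(\beta,u_1)$. With $C$ independent of $u$, \eqref{eq:block} gives, for
large $n$,
\[
n\PP(g'/a_n)^2\le C,\qquad n\PP(g''/a_n)^{1/2}\le C,\qquad
n\PP g''/a_n\ge\frac1{C(u-\beta)}.
\]
By the first two bounds, $\sum(g'(X_i)-\PP g')/a_n$, $\sum g''(X_i)/a_n$ and
$\sum g_i^2/a_n^2$ are asymptotically tight, uniformly in $u$. By
\eqref{eq:weights} and \eqref{eq:T}, so are $nk\mu^2q_1/a_n$ and
$nk\mu^2q_2/a_n$. By \eqref{eq:lin}, $nk\mu^2\ah/a_n$ is the sum of such a
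variable and $-n\PP g''/a_n$. The third bound shows that the upper limit of
$\Pr(|\ah|\le|q_1|+|q_2|)$ tends to zero as $u\downarrow\beta$. This
probability bounds the coverage of both intervals.

\smallskip\noindent\emph{Part} (iv). By \eqref{eq:lin} and P\'olya's theorem
it suffices to verify the hypotheses of Lemma \ref{le:clt}, and to take
$\tau_n=B_n/(nk\mu^2)$. Note that $\PP|g|=O(1)$ and
$\Lambda(2\beta)>2\Lambda(\beta)$.

If $L>J(2\beta)$, take $g'=g$ and $B_n^2=n\PP g^2$. Then
$B_n^2/n=e^{k\{\Lambda(2\beta)-2\Lambda(\beta)+o(1)\}}\to\infty$, and
\[
n\PP|g|^{2p}/B_n^{2p}
=e^{k\{\Lambda(2p\beta)-p\Lambda(2\beta)-(p-1)L+o(1)\}}\longrightarrow0
\]
for $p$ slightly larger than $1$. This is Lyapunov's condition.

If $L=J(2\beta)$, keep the truncation above and take $B_n^2=n\PP g'^2$.
Since $u_n\to2\beta$, each fixed block $j<0$ in \eqref{eq:block} eventually
contributes at least $1/C$ to $B_n^2/a_n^2$, with $C$ independent of $j$.
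Hence $B_n/a_n\to\infty$. The hypotheses now follow from $|g'|\le Ca_n$,
from \eqref{eq:trunc}, and from
$a_n^2/n=e^{k\{\Lambda(2\beta)-2\Lambda(\beta)+o(1)\}}\to\infty$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th:dim}}\label{pf:dim}

Take $\theta_0=0$, and change variables to
$v=\gamma(\theta-\alpha)=\beta\be-\gamma\alpha$. Define
\begin{gather*}
Z(v)=\Ps e^{v^\top X-\|v\|^2/2},\qquad
s(\rho)=\frac{\beta^2-\rho^2}{2\gamma},\qquad
y(v)=\log Z(v)+\frac{\|v-\beta\be\|^2}{2\gamma},\\
G(s,y)=\int_0^se^{(1-\gamma)t}\,\dd t+\frac{e^{y-\gamma s}-1}{\gamma}.
\end{gather*}
With $C_0=e^{-(1-\gamma)\beta^2/(2\gamma)}$, direct calculation gives
\[
\PP_\theta(p_\theta/p_\alpha)^{\gamma-1}=C_0e^{(1-\gamma)s(\|v\|)},\qquad
\Ps(p_\theta/p_\alpha)^\gamma=C_0e^{y(v)-\gamma s(\|v\|)}.
\]
For $\gamma=1$, also $\PP_\theta\log(p_\theta/p_\alpha)=\beta^2/2-s(\|v\|)$.
Thus $\as$ corresponds to a minimizer of $G(s(\|v\|),y(v))$.

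\begin{lemma}\label{le:G}
Let $q=\min(\gamma,1)$. If $G(s,y)\le G(\kappa,\kappa)$, then
\[
\text{\rm(a) } y\le\kappa,\qquad\text{\rm(b) } s\le\kappa+C,\qquad
\text{\rm(c) } y-qs\le(1-q)\kappa+\log(1+|s-\kappa|),
\]
where $C$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Since $G(s+\kappa,y+\kappa)-G(\kappa,\kappa)=e^{(1-\gamma)\kappa}G(s,y)$, we
may take $\kappa=0$. The minimum of $G(\cdot,y)$ is
$G(y,y)=\gamma^{-1}\int_0^ye^{(1-\gamma)t}\dd t$, which gives (a). Next,
\[
\int_0^se^{(1-\gamma)t}\dd t\le\frac1\gamma<\int_0^\infty e^{(1-\gamma)t}\dd t,
\]
which gives (b). For $s\ge0$, (c) follows from (a). For $s<0$ we have
$e^{y-\gamma s}\le1+\gamma\int_s^0e^{(1-\gamma)t}\dd t$. If $\gamma\le1$,
this is at most $1+|s|$. If $\gamma>1$, multiplication by
$e^{(\gamma-1)s}$ gives
$e^{y-s}\le1+(1-e^{(\gamma-1)s})/(\gamma-1)\le1+|s|$.
\end{proof}

Let $\xi$ be standard normal, with distribution function $\Phi$, and put
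\[
\lambda(\rho)=\log\Phi(b-\rho)=\log\EE[e^{\rho\xi-\rho^2/2};\xi\le b],
\qquad\delta=b^{-3/4}.
\]
The usual bounds for Mills' ratio give $-1<\lambda''<0$ and
\begin{equation}\label{eq:mills}
0\le-\lambda'(\rho)\le1+(\rho-b)_+,\qquad
0\le-\lambda(\rho)-\tfrac12(\rho-b)_+^2\le1+(\rho-b)_+ .
\end{equation}
The next two lemmas show that $\log Z$ is nearly bounded below by $\lambda$
in all directions, and that this bound is nearly attained in a direction
very close to $\be$.

\begin{lemma}\label{le:lower}
Uniformly in $v\in\RR^d$,
$\ \log Z(v)\ge\lambda(\|v\|)-\delta(\|v\|-b)_+-o_P(1)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/4)$. Put $N=n/d$ and $\pi_n=1-\Phi(b-\delta)$. Then
$N\pi_n\ge e^{b\delta}/(Cb)$, so $N\pi_n/\log N\to\infty$.

We use the relative deviation inequality of Vapnik and Chervonenkis, see
\citet{AST1993}. For the empirical measure $\PP_l$ of $l$ i.i.d.\
observations and a class of sets with growth function $S$, it states that
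\[
\Pr\big(\exists A:\ \PP(A)-\PP_l(A)>x\sqrt{\PP(A)}\big)\le4S(2l)e^{-lx^2/4}.
\]
For half-spaces and $l\le n$, Sauer's lemma gives $\log S(2l)\le Cd\log N$.
Take $x=\eta\sqrt{\pi_n}$ and $l\ge n/M$, with $M$ fixed. It follows that,
with probability tending to one uniformly in $l$, we have
$\PP_l(A)\ge(1-\eta)\PP(A)$ for all half-spaces with $\PP(A)\ge\pi_n$.

Choose an integer $M\ge(2+c^2)/\eta^2$ and let $I_j=\{i:W_i\ge j\eta\}$ for
$1\le j\le M$. Then
\[
W_i\ge\eta\sum_{j\le M}\mathbf 1\{i\in I_j\}\ge W_i-\eta-\frac{W_i^2}{M\eta}.
\]
By W.3, $\eta\sum_j|I_j|\ge(1-2\eta)n$ w.h.p. The sets with $|I_j|<n/M$
contribute at most $\eta n$ to this sum. Apply the preceding paragraph to
each remaining set, given the weights. W.h.p.,
$\Ps(A)\ge(1-4\eta)\PP(A)$ for all half-spaces with $\PP(A)\ge\pi_n$. On
this event, for all $\rho>0$ and all unit vectors $\bu$,
\[
\Ps e^{\rho\bu^\top X}
\ge(1-4\eta)\int_{-\infty}^{b-\delta}\rho e^{\rho x}(1-\Phi(x))\,\dd x
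=(1-4\eta)\EE e^{\rho\min(\xi,b-\delta)}.
\]
Thus $\log Z(\rho\bu)\ge\log(1-4\eta)+\lambda(\rho+\delta)$. Now use
\eqref{eq:mills} and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{le:upper}
There is a random unit vector $\bu_0$, with $\|\bu_0-\be\|=o_P(1/b)$, such
that for every nonrandom sequence $\rho>0$,
\[
\log Z(\rho\bu_0)\le\lambda(\rho)+o_P(\Omega),\qquad
\Omega:=1+(\rho-b)_+^2/b.
\]
\end{lemma}

\begin{proof}
Write $X_i=\xi_i\be+V_i$ with $V_i\perp\be$. Put $t=b+\delta$ and
$A=\{i:\xi_i>t\}$. Since $ne^{-t^2/2}\le de^{-b\delta}$,
\[
\EE|A|\le de^{-b\delta},\qquad\EE\sum_{i\in A}\xi_i^2\le Cb\,de^{-b\delta}.
\]
So $|A|<d/2$ w.h.p. On that event, let $z\perp\be$ be the shortest vector
with $z^\top V_i=-\xi_i$ for all $i\in A$. Put $z=0$ otherwise.

Given the $\xi_i$, with $1\le|A|<d/2$, the Gram matrix of $(V_i)_{i\in A}$
is standard Wishart with $d-1$ degrees of freedom. Hence
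$\sum_{i\in A}\xi_i^2/\|z\|^2$ has the law $\chi^2_{d-|A|}$
[\citet[Theorem 3.2.12]{Muirhead1982}]. The variables $j/\chi_j^2$,
$j\ge1$, are tight, so
\[
\|z\|^2=O_P(be^{-b\delta})=o_P(b^{-2}).
\]
Set $\bu_0=(\be+z)/\sqrt{1+\|z\|^2}$ and $\rho'=\rho/\sqrt{1+\|z\|^2}$.

Let $\mathcal F$ be generated by the weights, $A$ and $(X_i)_{i\in A}$.
Given $\mathcal F$, the other observations are standard normal, conditioned
on $\xi_i\le t$. On $\{|A|<d/2\}$ we have $\bu_0^\top X_i=0$ for $i\in A$,
and therefore
\[
\EE[Z(\rho\bu_0)\mid\mathcal F]\le\frac{\Phi(t-\rho')}{\Phi(t)}
+e^{-\rho^2/2}\,\frac1n\sum_{i\in A}W_i .
\]
The last term is $o_P(e^{\lambda(\rho)})$, because
$e^{\lambda(\rho)+\rho^2/2}\ge1/3$. By \eqref{eq:mills},
\[
\log\Phi(t-\rho')-\lambda(\rho)\le(\delta+\rho\|z\|^2)(1+(\rho-b)_+)
\le C(b^{-1/4}+b^2\|z\|^2)\Omega.
\]
Thus $Q=Z(\rho\bu_0)e^{-\lambda(\rho)}$ satisfies
$\log\EE[Q\mid\mathcal F]\le o_P(\Omega)$.

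Along subsequences with $\Omega\to\infty$, Markov's inequality completes the
proof. Along subsequences with $\Omega$ bounded, Lemma \ref{le:lower} gives
$\EE(1-Q)_+\to0$. Then
\[
\EE[(Q-1)_+\mid\mathcal F]=\EE[Q-1\mid\mathcal F]+\EE[(1-Q)_+\mid\mathcal F]
\le o_P(1),
\]
so $Q\le1+o_P(1)$.
\end{proof}

We turn to the theorem. Put
\[
y_0(\rho)=\lambda(\rho)+\frac{(\rho-\beta)^2}{2\gamma},\qquad
D=y_0-s,\qquad H=y_0-qs.
\]
As $\gamma\le2$, we have
$0\le H''=\lambda''+(1+q)/\gamma\le2/\gamma$. Also $D'\ge H'$ on
$[0,\infty)$. By Lemma \ref{le:lower}, uniformly in $\rho\ge0$ and in unit
vectors $\bu$,
\begin{equation}\label{eq:ylow}
y(\rho\bu)\ge y_0(\rho)+\frac{\rho\beta}{2\gamma}\|\bu-\be\|^2
-\delta(\rho-b)_+-o_P(1).
\end{equation}
Let $\mathcal S_\kappa=\{v:G(s(\|v\|),y(v))\le G(\kappa,\kappa)\}$ and
$\bar\rho=\beta+\gamma m$. We shall find $\kappa=\kappa_n$ such that
$\mathcal S_\kappa$ is nonempty w.h.p.\ and lies within $o_P(1+m)$ of
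$\bar\rho\be$. Since $\mathcal S_\kappa$ is closed and the criterion is
continuous, this proves the theorem. By passing to subsequences, we may
assume that $\beta$ is bounded or tends to infinity.

\smallskip\noindent\emph{Bounded $\beta$.} Here $m=0$ eventually, and
$Z(\beta\be)=1+o_P(1)$ by Chebyshev's inequality. So
$\beta\be\in\mathcal S_\kappa$ w.h.p., for some $\kappa\downarrow0$.
Since $b\to\infty$,
\[
H(\rho)\ge\log\EE[e^{\rho\xi};\xi\le b]-\rho\beta/\gamma\ge\rho-C.
\]
By \eqref{eq:ylow} and Lemma \ref{le:G}(c), $\mathcal S_\kappa$ lies w.h.p.\
in a ball of fixed radius. On this ball $\log Z\ge-o_P(1)$. Lemma
\ref{le:G}(a) then gives $\|v-\beta\be\|=o_P(1)$ uniformly on
$\mathcal S_\kappa$.

\smallskip\noindent\emph{Unbounded $\beta$, step 1: the zero of $D$.} Put
$T=(\bar\rho-b)_+$ and $M=1+m^2$. By the definition of $m$, we have
$T^2=2m\bar\rho$. It follows that
\begin{equation}\label{eq:sizes}
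2m\le\bar\rho\le2b+8m,\qquad T^2/b\le CM,\qquad\beta\le\bar\rho\le C\beta.
\end{equation}
For the last inequality, note that $\beta\ge(1-\gamma/2)\bar\rho$. If
$\gamma=2$, then either $\bar\rho=\beta\le b$, or $\beta>b$ and
$\bar\rho=b^2/(2b-\beta)=O(b)$. By \eqref{eq:mills},
\[
H'(\bar\rho)\ge-1-T+m+\frac q\gamma\bar\rho
=-1+\Big(\frac q\gamma-\frac12\Big)\bar\rho
+\frac{\min(b,\bar\rho)^2}{2\bar\rho}.
\]
We have $q/\gamma>1/2$ if $\gamma<2$, and $\bar\rho=O(b)$ if $\gamma=2$.
With the bounds on $H''$, we obtain $c_1>0$ and $c_2\in(0,1)$ such that
\begin{equation}\label{eq:slope}
D'(\rho)\ge H'(\rho)\ge c_1\bar\rho\qquad\text{for all }
\rho\ge(1-c_2)\bar\rho.
\end{equation}
The quantity $\chi_n=(1+m+T)/\bar\rho$ is bounded, and it is $o(1+m)$
because $T/\bar\rho=\sqrt{2m/\bar\rho}$ and $\bar\rho\to\infty$. By
\eqref{eq:mills}, $D(\bar\rho)=\lambda(\bar\rho)+T^2/2$ lies in
$[-1-T,0]$. Hence $D$ has a zero $\rho_0$ with
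$0\le\rho_0-\bar\rho\le C\chi_n$. Note that $\delta(\rho_0-b)_+=o(M)$, by
\eqref{eq:sizes}.

\smallskip\noindent\emph{Step 2: a point of $\mathcal S_\kappa$.} Fix
$\eta\in(0,c_2)$ and let $\rho_1=\rho_0-\eta M/\bar\rho$. As
$M\le\bar\rho^2$, \eqref{eq:slope} gives $D(\rho_1)\le-c_1\eta M$. By
\eqref{eq:sizes}, $\rho_1\beta\le Cb^2M$, and $\Omega\le CM$ at $\rho_1$.
Lemma \ref{le:upper} therefore yields
\[
y(\rho_1\bu_0)-s(\rho_1)\le D(\rho_1)
+\frac{\rho_1\beta}{2\gamma}\|\bu_0-\be\|^2+o_P(M)\le-c_1\eta M+o_P(M).
\]
Since $G$ increases in $y$, w.h.p.\ $\rho_1\bu_0\in\mathcal S_\kappa$ for
$\kappa=s(\rho_1)$. This remains true if $\eta\to0$ slowly enough, and then
\begin{equation}\label{eq:kappa}
\kappa=s(\rho_0)+o(M)=y_0(\rho_0)+o(M).
\end{equation}

\smallskip\noindent\emph{Step 3: the radius.} Let
$v=\rho\bu\in\mathcal S_\kappa$. All the bounds below are uniform in $v$.
Put $x=\bar\rho|\rho-\rho_0|$. If $\rho\le\rho_0$, then Lemma \ref{le:G}(b)
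and \eqref{eq:kappa} give $x\le C+o(M)$. If $\rho>\rho_0$, then
\eqref{eq:ylow}, \eqref{eq:slope} and $H(\rho_0)=(1-q)s(\rho_0)$ give
\[
y(v)-qs(\rho)\ge(1-q)s(\rho_0)+c_1x/2-o_P(M).
\]
Also $|s(\rho)-\kappa|\le C(x+x^2)+o(M)$. By Lemma \ref{le:G}(c),
\[
c_1x/2\le\log(1+Cx+Cx^2)+o_P(M).
\]
In both cases $x\le C+o_P(M)$. In particular
$|\rho-\bar\rho|=o_P(1+m)$.

\smallskip\noindent\emph{Step 4: the direction.} By \eqref{eq:mills}, w.h.p.\
$|y_0'|\le C(1+m+T)$ between $\rho$ and $\rho_0$. Hence
\[
|y_0(\rho)-y_0(\rho_0)|\le C\chi_nx=o_P(M).
\]
Now Lemma \ref{le:G}(a), \eqref{eq:ylow} and \eqref{eq:kappa} give
$\rho\beta\|\bu-\be\|^2=o_P(M)$. As $\bar\rho\le C\beta$,
\[
\|v-\bar\rho\be\|^2=(\rho-\bar\rho)^2+\rho\bar\rho\|\bu-\be\|^2=o_P(M).
\]
This completes the proof.\hfill$\Box$

\subsection{Proofs of Corollary \ref{co:dim} and Proposition
\ref{pr:range}}\label{pf:co}

By Theorem \ref{th:dim}, consistency is equivalent to $m\to0$. For
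$\beta>b$, equation \eqref{eq:m} reads
\[
\gamma(2-\gamma)m^2+2\{\beta-\gamma(\beta-b)\}m=(\beta-b)^2 .
\]
If $m\to0$, then $(\beta-b)^2=o(\beta)$, so $\beta\sim b$ and
$\beta-b=o(\sqrt b)$, which is \eqref{eq:window}. Conversely,
\eqref{eq:window} gives $m\le(\beta-b)^2/b\to0$. If $\beta/b\to\infty$ and
$\gamma<2$, the same equation gives $m/\beta\to1/(2-\gamma)$. If
$\liminf m>0$, the conditional quantiles of $\be^\top(\as-\ah)$ are
$o_P(m)$, while $\be^\top(\ah-\theta_0)=-m(1+o_P(1))$. This proves the
corollary.

For the proposition take $\theta_0=0$. As $\|\alpha\|\to\infty$, the two
terms of \eqref{eq:power} have exponents
$\gamma(\gamma-1)\|\alpha\|^2/2+O(\|\alpha\|)$ and
$\gamma\|\alpha\|^2/2+O(\|\alpha\|)$. If $\gamma>2$, the first term is
positive and dominates.

If $\gamma=-a<0$ and $\theta=0$, the criterion is
\[
\frac1a\Pn e^{a\alpha^\top X-a\|\alpha\|^2/2}
-\frac1{1+a}e^{a(1+a)\|\alpha\|^2/2}.
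\]
Let $X_j$ be the observation of largest norm $R$. W.h.p.\ $R^2\ge d$. At
$\alpha=X_j/(2+a)$, the $j$-th term of the average is
$n^{-1}e^{aR^2/(4+2a)}\ge1$ times the second exponential. The criterion is
therefore at least $e^{R^2/C}/(a+a^2)$ at this point. On
$\|\alpha\|\le\epsilon R$ it is at most $a^{-1}e^{a\epsilon R^2}$, which is
smaller when $\epsilon$ is small and $n$ is large.\hfill$\Box$

\subsection{Proof of Proposition \ref{pr:general}}\label{pf:general}

Normalize as in \S\ref{pf:phases}, so that $\theta>0$; the point
$\beta=\gamma\theta$ need not lie in $\Theta$. Write
\begin{equation}\label{eq:ell}
\log(p_\theta/p_\alpha)=k\ell_\alpha(Y),\qquad
\ell_\alpha(y):=(\theta-\alpha)y-\Lambda(\theta)+\Lambda(\alpha).
\end{equation}
Choose $0<u_1<u_2<u_3<\min(\gamma,s^\ast)\theta$ with $J(u_1)>L$, and put
$y_j=\Lambda'(u_j)$. W.h.p.\ all the $Y_i$ lie in $[-R,y_1]$. The function
$\chi(u)=(\beta-u)\Lambda'(u)+\Lambda(u)$ has derivative
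$(\beta-u)\Lambda''(u)$, so $0<\chi(u_1)<\chi(u_2)$.

Since $\ell_0(y_3)<0$, the hypothesis on $\omega$ gives, for small
$\epsilon$, large $k$, $|\alpha|\le\epsilon$ and $y\le y_3$,
\[
\big|\log\omega(k\ell_\alpha(y))+k\gamma\Lambda(\theta)-k\beta y\big|
\le C\epsilon k(1+|y|).
\]
Here and below $C$ does not depend on $\epsilon$. Multiply \eqref{eq:ee} by
$k^{-1}e^{k\gamma\Lambda(\theta)}$. Uniformly in $|\alpha|\le\epsilon$, the
empirical term is w.h.p.\ at most
\[
Ce^{C\epsilon k}\,\Ps[e^{k\beta Y};Y\le y_1]
=O_P\big(e^{k(\chi(u_1)+C\epsilon)}\big).
\]
In the $\PP_\alpha$-integral, the integrand is negative only for
$Y<\Lambda'(\alpha)=O(\epsilon)$, and its absolute value there is at most
$Ce^{C\epsilon k}$. A change of measure to $\PP_{u_2}$ shows that the region
$|Y-y_2|\le\epsilon$ contributes at least $e^{k(\chi(u_2)-C\epsilon)}$. For
small $\epsilon$, the integral therefore exceeds the empirical term for all
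$|\alpha|\le\epsilon$, w.h.p.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:arctan}}\label{pf:arctan}

Assume again that $\theta_0=0$ and $\Lambda(0)=\Lambda'(0)=0$. Keep the
notation \eqref{eq:ell} and put $D=\Lambda(\theta)=-\ell_0(0)>0$. Define
\[
r_1(z)=\frac\pi2+\arctan z,\qquad
r_2(z)=\int_0^\infty\frac{e^{-t}\,\dd t}{1+(z+t)^2}\le\frac C{1+z^2}.
\]
Since $\phi'(e^z)=\phi'(\infty)-e^{-z}r_2(z)$, we have
\[
h(\theta,\alpha,X)=\phi'(\infty)+\frac\pi2
-\PP_\alpha r_2(k\ell_\alpha)-r_1(k\ell_\alpha(Y)).
\]
This is bounded, and $\as$ minimizes
\[
Q(\alpha)=k\,\Ps r_1(k\ell_\alpha)+k\,\PP_\alpha r_2(k\ell_\alpha).
\]
For each $\epsilon>0$, the quantity $\PP_\alpha[1+Y^4;|Y|>\epsilon]$ is
exponentially small in $k$, uniformly for $\alpha$ near zero. We use this
repeatedly, together with $\EE|\Ps f|\le\PP|f|$. Neither bound involves $n$.

\smallskip\noindent\emph{Consistency.} Locally uniformly in $t>0$,
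$kr_1(-kt)\to1/t$. Hence $Q(0)=1/D+o_P(1)$. Fix a small $\eta>0$. By
convexity, there is $c_0>0$ with $\Lambda(\alpha)\ge c_0|\alpha|$ for
$|\alpha|\ge\eta$. So there are $\epsilon>0$ and $D_1\in(0,D)$ such that
$\ell_\alpha(y)\ge-D_1$ whenever $|\alpha|\ge\eta$ and $|y|\le\epsilon$. As
$r_1$ increases and $r_1,r_2\ge0$,
\[
\inf_{|\alpha|\ge\eta}Q(\alpha)\ge kr_1(-kD_1)\,\Ps(|Y|\le\epsilon)
=1/D_1+o_P(1).
\]
Thus minimizers exist w.h.p., and they tend to zero in probability.

\smallskip\noindent\emph{Linearization.} By \eqref{eq:ee},
\[
-Q'(\alpha)=(\Ps-\PP_\alpha)\psi_\alpha,\qquad
\psi_\alpha(y):=\frac{y-\Lambda'(\alpha)}{k^{-2}+\ell_\alpha(y)^2}.
\]
For each $k$ the function $\psi_0$ is bounded, because $\theta\ne0$. This
proves the assertion on $\partial h/\partial\alpha$. Writing a dot for
$\partial/\partial\alpha$,
\[
Q''(\alpha)=k\,\PP_\alpha[(Y-\Lambda'(\alpha))\psi_\alpha]
-(\Ps-\PP_\alpha)\dot\psi_\alpha .
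\]
On a small square $|\alpha|,|y|\le\epsilon$ we have $\ell_\alpha(y)\le-D/2$.
There $(k^{-2}+\ell_\alpha(y)^2)^{-1}$ and $\dot\psi_\alpha(y)$ converge
uniformly to continuous limits. For $|\alpha|\le\epsilon$ and all $y$,
$|\psi_\alpha(y)|+|\dot\psi_\alpha(y)|\le Ck^3(1+y^2)$.

Let $\eta_n\to0$. It follows that, uniformly in $|\alpha|\le\eta_n$, both
$\Ps\dot\psi_\alpha$ and $\PP_\alpha\dot\psi_\alpha$ tend in probability to
$-\Lambda''(0)/D^2$. Since $\sqrt k(Y-\Lambda'(\alpha))$ has a bounded fourth
moment under $\PP_\alpha$, we get $Q''(\alpha)=\Lambda''(0)/D^2+o_P(1)$
uniformly on this interval.

For $|y|\le\epsilon$ we have $|\psi_0(y)-y/D^2|\le C|y|(k^{-2}+|y|)$. Hence
$k\PP(\psi_0-Y/D^2)^2\to0$. As $\EE[(\Ps-\PP)f]^2\le Cn^{-1}\PP f^2$, the
mean value theorem gives
\[
\sqrt{nk}\,\as=\frac{\sqrt{nk}\;\Ps Y}{\Lambda''(0)}+o_P(1),
\]
and likewise for $\ah$ with $\Pn$. Lemma \ref{le:clt}, applied with
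$g=g'=Y$ and $B_n^2=n\Lambda''(0)/k$, completes the proof.\hfill$\Box$

\begin{thebibliography}{}

\bibitem[Al~Mohamad(2018)]{AlM2018}
Al~Mohamad, D. (2018). Towards a better understanding of the dual
representation of phi divergences. {\em Statist. Papers}, {\bf 59},
1205--1253.

\bibitem[Anthony and Shawe-Taylor(1993)]{AST1993}
Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with
applications. {\em Discrete Appl. Math.}, {\bf 47}, 207--217.

\bibitem[Athreya(1987)]{Athreya1987}
Athreya, K.~B. (1987). Bootstrap of the mean in the infinite variance case.
{\em Ann. Statist.}, {\bf 15}, 724--731.

\bibitem[Ben~Arous et~al.(2005)]{BBM2005}
Ben~Arous, G., Bogachev, L.~V., and Molchanov, S.~A. (2005). Limit theorems
for sums of random exponentials. {\em Probab. Theory Related Fields},
{\bf 132}, 579--612.

\bibitem[Block and Shetty(2026)]{BS2026}
Block, A. and Shetty, A. (2026). Partition function estimation under bounded
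$f$-divergence. {\em arXiv:2602.23535}.

\bibitem[Bouzebda and Cherfi(2011)]{BC2011}
Bouzebda, S. and Cherfi, M. (2011). General bootstrap for dual
$\phi$-divergence estimates. {\em arXiv:1106.2246}.

\bibitem[Bovier et~al.(2002)]{BKL2002}
Bovier, A., Kurkova, I., and L\"owe, M. (2002). Fluctuations of the free
energy in the REM and the $p$-spin SK models. {\em Ann. Probab.}, {\bf 30},
605--651.

\bibitem[Broniatowski and Keziou(2009)]{BK2009}
Broniatowski, M. and Keziou, A. (2009). Parametric estimation and tests
through divergences and the duality technique. {\em J. Multivariate Anal.},
{\bf 100}, 16--36.

\bibitem[Chatterjee and Diaconis(2018)]{CD2018}
Chatterjee, S. and Diaconis, P. (2018). The sample size required in
importance sampling. {\em Ann. Appl. Probab.}, {\bf 28}, 1099--1135.

\bibitem[Chehab et~al.(2023)]{CHR2023}
Chehab, O., Hyv\"arinen, A., and Risteski, A. (2023). Provable benefits of
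annealing for estimating normalizing constants: importance sampling,
noise-contrastive estimation, and beyond. {\em arXiv:2310.03902}.

\bibitem[Cherfi(2011)]{Cherfi2011}
Cherfi, M. (2011). Dual $\phi$-divergences estimation in normal models.
{\em arXiv:1108.2999}.

\bibitem[Cranston and Molchanov(2005)]{CM2005}
Cranston, M. and Molchanov, S. (2005). Limit laws for sums of products of
exponentials of iid random variables. {\em Israel J. Math.}, {\bf 148},
115--136.

\bibitem[Derrida(1981)]{Derrida1981}
Derrida, B. (1981). Random-energy model: an exactly solvable model of
disordered systems. {\em Phys. Rev. B}, {\bf 24}, 2613--2626.

\bibitem[Kabluchko(2012)]{Kab2012}
Kabluchko, Z. (2012). Limit laws for sums of independent random products:
the lattice case. {\em J. Theoret. Probab.}, {\bf 25}, 424--437.

\bibitem[Keziou(2003)]{Keziou2003}
Keziou, A. (2003). Dual representation of $\phi$-divergences and
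applications. {\em C. R. Math. Acad. Sci. Paris}, {\bf 336}, 857--862.

\bibitem[Lee et~al.(2022)]{LPSR2023}
Lee, H., Pabbaraju, C., Sevekari, A., and Risteski, A. (2022). Pitfalls of
Gaussians as a noise distribution in NCE. {\em arXiv:2210.00189}.

\bibitem[Liese and Vajda(2006)]{LV2006}
Liese, F. and Vajda, I. (2006). On divergences and informations in
statistics and information theory. {\em IEEE Trans. Inform. Theory},
{\bf 52}, 4394--4412.

\bibitem[Mammen(1992)]{Mammen1992}
Mammen, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality.
{\em Probab. Theory Related Fields}, {\bf 93}, 439--455.

\bibitem[Micaletto(2026)]{Mic2026}
Micaletto, G. (2026). Finite-sample bounds for estimating normalizing
constants by classification. {\em arXiv:2610.17403}.

\bibitem[Montanari et~al.(2024)]{MZZ2024}
Montanari, A., Zhong, Y., and Zhou, K. (2024). Tractability from
overparametrization: the example of the negative perceptron. {\em Probab.
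Theory Related Fields}, {\bf 188}, 805--910.

\bibitem[Muirhead(1982)]{Muirhead1982}
Muirhead, R.~J. (1982). {\em Aspects of Multivariate Statistical Theory}.
Wiley, New York.

\bibitem[Pr{\ae}stgaard and Wellner(1993)]{PW1993}
Pr{\ae}stgaard, J. and Wellner, J.~A. (1993). Exchangeably weighted
bootstraps of the general empirical process. {\em Ann. Probab.}, {\bf 21},
2053--2086.

\bibitem[Toma and Broniatowski(2011)]{TB2011}
Toma, A. and Broniatowski, M. (2011). Dual divergence estimators and tests:
robustness results. {\em J. Multivariate Anal.}, {\bf 102}, 20--36.

\bibitem[von Bahr and Esseen(1965)]{vBE1965}
von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$. {\em Ann. Math.
Statist.}, {\bf 36}, 299--303.

\end{thebibliography}
\end{document}
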